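# OPTIMALITY CONDITIONS THAT PRICE EVERY STABLE PERTURBATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An ordinary convex program with a finite, possibly unattained, infimum may have no Kuhn-Tucker vector. Wolkowicz recovered multipliers by restricting the Lagrangian to a regularizing set. In general, these are shadow prices for only some of the stable right-hand side perturbations, i.e., those along which the optimum changes at a finite rate. Under his hypotheses (a polyhedral set constraint and faithfully convex implicit equalities), we find finitely many affine regularizing sets, each containing his largest one, whose multipliers together price all stable perturbations. If $q$ implicit equalities are not affine, then $\binom{q}{\lfloor q/2\rfloor}$ sets suffice. This number is best possible, even when arbitrary convex sets are allowed. If, in addition, the infimum is attained at a point where the data are differentiable, then $b+1$ half-spaces suffice, where $b$ counts the binding constraints with nonzero gradient. This is also best possible. For general convex programs we obtain a family that may have to be infinite. We also disprove Wolkowicz's conjectured converse to his pricing theorem.

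## I. INTRODUCTION

The subject of this paper is the ordinary convex program

$$\mu=\inf\{p(x): g^k(x)\le 0,\ k\in P=\{1,\dots,m\},\ x\in\Omega\}\tag{P}$$

Here $\Omega$ is a convex subset of an open convex set $U\subset R^n$, and $p,g^k:U\to R$ are convex. We write $g=(g^k)$ and assume throughout that $\mu$ is finite.

Under a constraint qualification, there is a vector $\lambda\ge0$ for which

$$\mu=\inf\{p(x)+\lambda g(x):x\in\Omega\cap G\}\tag{1}$$

holds with $G=R^n$. If we put

$$F_\varepsilon=\{x\in\Omega:g(x)\le\varepsilon\},\qquad \mu(\varepsilon)=\inf\{p(x):x\in F_\varepsilon\}\tag{2}$$

then every perturbation $\varepsilon$ satisfies

$$\mu(\varepsilon)+\lambda\varepsilon\ge\mu\tag{3}$$

Thus nothing is gained by purchasing $\varepsilon$ at the prices $\lambda$.

Without a constraint qualification, one can still obtain (1) for a suitable regularizing set $G$. Wolkowicz [10, Theorem 2] gave six such sets $G_1,\dots,G_6$, assuming that $\Omega$ is polyhedral and that the implicit equality constraints are faithfully convex. He proved (3) for those $\varepsilon$ whose optimal value is unaffected by the restriction to $G$ [10, Theorem 3], and therefore sought large sets $G$. For an attained infimum, he had earlier identified individual constraints whose shadow price is infinite [9].

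Regularization of this kind developed into facial reduction [1]. Later versions exploit partial polyhedrality [4] or apply to general sums of convex functions [3,7]. They attach a reduced domain to the unperturbed program, and a perturbation with a finite marginal value can move the solutions out of that domain. On the sensitivity side, Zlobec [11] gave marginal value formulas on regions of stability, Sekiguchi and Waki [8] studied minimal faces of perturbed semidefinite programs, and Im and Wolkowicz [2] related facial reduction to shadow prices in linear programming. To our knowledge, these works do not determine whether finitely many conditions (1) can account for every perturbation with a finite marginal value, or how many are required.

We answer both questions under the hypotheses of [10, Theorem 2]; see Theorem 1. Theorem 2 treats arbitrary convex programs and gives weaker hypotheses for finiteness. Theorem 3 shows that, at a differentiable optimal point, any such finite family can be replaced by at most $m+1$ half-spaces. The closing examples show that our bounds are attained, that finiteness can fail in general, and that the conjecture following [10, Theorem 3] is false.

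## II. PRELIMINARIES

Inner products are written by juxtaposition. Let $F=F_0$ be the feasible set, fix $\hat x\in F$, and let

$$P^==\{k\in P:g^k(x)=0\text{ for all }x\in F\}$$

be the set of *implicit equality constraints*. The function $\mu(\cdot)$ is convex and nonincreasing. The set $D=\{\varepsilon:F_\varepsilon\ne\emptyset\}$ is convex, contains $0$, and satisfies $D+R^m_+=D$. For $\varepsilon\in D$, put

$$F[\varepsilon]=\bigcup_{0\le t\le1}F_{t\varepsilon},\qquad \nabla\mu(0;\varepsilon)=\lim_{t\downarrow0}\frac{\mu(t\varepsilon)-\mu}{t}=\inf_{0<t\le1}\frac{\mu(t\varepsilon)-\mu}{t}\tag{4}$$

We call $\varepsilon$ *stable* if $\varepsilon\in D$ and $\nabla\mu(0;\varepsilon)>-\infty$. If $\varepsilon\in D$ is not stable, then its small positive multiples violate (3), whatever $\lambda$ is. If $\varepsilon$ is stable and $0\le t\le1$, then monotonicity shows that every $\eta\in D$ with $\eta\le t\varepsilon$ is stable.

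For a convex set $G$, define, as in [10],

$$\Lambda(G)=\{\lambda\ge0:p(x)+\lambda g(x)\ge\mu\text{ for all }x\in\Omega\cap G\}$$

$$E(G)=\{\varepsilon:\mu(\varepsilon)=\inf\{p(x):x\in F_\varepsilon\cap G\}\}$$

The members of $\Lambda(G)$ are the *restricted Kuhn-Tucker vectors*. For $\lambda\in\Lambda(G)$ and $x\in F_\varepsilon\cap G$, we have $p(x)\ge\mu-\lambda\varepsilon$. This gives [10, Theorem 3]:

$$\lambda\in\Lambda(G)\text{ and }\varepsilon\in E(G)\quad\text{imply (3)}\tag{5}$$

In particular,

$$\lambda\in\Lambda(G),\ \varepsilon\in D,\ F[\varepsilon]\subset G\quad\text{imply}\quad\nabla\mu(0;\varepsilon)\ge-\lambda\varepsilon\tag{6}$$

A family of pairs $(G_j,\lambda^j)$, with $G_j$ convex and $\lambda^j\in\Lambda(G_j)$, is *complete* if every stable perturbation lies in some $E(G_j)$.

**LEMMA 1** [6, Theorem 28.2]. Let $f_0,\dots,f_l$ be finite convex functions on a convex set $C$, and suppose that $v=\inf\{f_0(x):x\in C,\ f_k(x)\le0,\ k\ge1\}$ is finite. Suppose that some feasible point in the relative interior of $C$ satisfies all the nonaffine constraints strictly. Then $f_0+\sum\lambda_kf_k\ge v$ on $C$ for some $\lambda\ge0$.

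We also use the following consequence, which is the form applied in [10]. Let $C$ be a polyhedral subset of an open convex set on which the $f_k$ are finite and convex. It is then enough that each constraint be either affine on $C$ or negative at some feasible point. To see this, average those feasible points and replace each constraint that is affine on $C$ by an affine extension. Then apply Lemma 1 on the open set, with the inequalities defining $C$ as additional constraints.

A convex function on $U$ is *faithfully convex* if, whenever it is affine on a nondegenerate segment, it is affine on the intersection of $U$ with the line through that segment.

**LEMMA 2.** Let $f$ be faithfully convex on $U$. There is an affine set $A\ni\hat x$ such that $f$ is affine on $A\cap U$, and $A$ contains every $x\in U$ for which $f$ is affine on $[\hat x,x]$.

**PROOF.** Take $\phi\in\partial f(\hat x)$ and let $e(x)=f(x)-f(\hat x)-\phi(x-\hat x)$. Then $e$ is convex and nonnegative, so its zero set $Y$ is convex. Suppose that $f$ is affine on $[\hat x,x]$, with $x\ne\hat x$. Then $e$ is affine on the corresponding line in $U$ and has an interior minimum at $\hat x$. Hence it vanishes on that line in $U$. This applies in particular to every $x\in Y\setminus\{\hat x\}$. The convex cone generated by $Y-\hat x$ is therefore a subspace. Its translate $A$ through $\hat x$ satisfies $A\cap U=Y$ and has the stated properties. ∎

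## III. COMPLETE FAMILIES OF RESTRICTED KUHN-TUCKER VECTORS

We first work under the hypotheses of [10, Theorem 2]:

$$\Omega\text{ is polyhedral, and }g^k\text{ is faithfully convex on }U\text{ for each }k\in P^=\tag{H}$$

Let $Q$ be the set of $k\in P^=$ for which $g^k$ is not affine on $U$. For $k\in Q$, let $A_k$ be the affine set constructed in Lemma 2, and put

$$A_K=\bigcap_{k\in K}A_k\quad(K\subset Q),\qquad A_\emptyset=R^n$$

Each $A_K$ contains $F$. The smallest of these sets, $A_Q$, is the set $G_5=G_6$ of [10]. The use of subsets of $P^=$ goes back to [9] and [10, Section IV], for differentiable constraints and an attained infimum.

We let the perturbation select the subset. For $\varepsilon\in D$, define

$$Z=\{(x,t):0\le t\le1,\ x\in F_{t\varepsilon}\}$$

$$K(\varepsilon)=\{k\in Q:g^k(x)=t\varepsilon_k\text{ for all }(x,t)\in Z\}$$

The next lemma applies the regularization of [10] with $t$ as an additional variable. It gives a restricted form of the classical marginal value formula [6, Section 29]; compare [11].

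**LEMMA 3.** Assume (H). Let $\varepsilon\in D$ and $K=K(\varepsilon)$. Then $F[\varepsilon]\subset A_K$, and $\varepsilon$ is stable if and only if $\Lambda(A_K)\ne\emptyset$. In that case,

$$\nabla\mu(0;\varepsilon)=\max\{-\lambda\varepsilon:\lambda\in\Lambda(A_K)\}\tag{7}$$

**PROOF.** The set $Z$ is convex and contains $(\hat x,0)$. If $(x,t)\in Z$ and $k\in K$, then

$$g^k(\hat x+\theta(x-\hat x))=\theta t\varepsilon_k\qquad(0\le\theta\le1)$$

so $x\in A_k$ by Lemma 2. Thus $F[\varepsilon]\subset A_K$. By (6), every $\lambda\in\Lambda(A_K)$ satisfies $\nabla\mu(0;\varepsilon)\ge-\lambda\varepsilon$, and so its existence implies stability.

Conversely, suppose that $\sigma=\nabla\mu(0;\varepsilon)$ is finite. Consider the program

$$\inf\{p(x)-\sigma t: g(x)-t\varepsilon\le0,\ (x,t)\in C\},\qquad C=(\Omega\cap A_K)\times[0,1]$$

Its feasible set is $Z$, and its value is $\mu$ by (4). The constraints indexed by $K\cup(P^=\setminus Q)$ are affine on the polyhedral set $C$. Each constraint indexed by $Q\setminus K$ is negative somewhere on $Z$, by the definition of $K$. Each constraint indexed by $P\setminus P^=$ is negative somewhere on $F\times\{0\}$. The polyhedral form of Lemma 1 now gives $\lambda\ge0$ with

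$$p(x)-\sigma t+\lambda(g(x)-t\varepsilon)\ge\mu\qquad\text{for all }(x,t)\in C$$

Setting $t=0$ shows that $\lambda\in\Lambda(A_K)$. Setting $t=1$ and taking $x\in F$ gives $p(x)-\sigma-\lambda\varepsilon\ge\mu$. The infimum over $F$ yields $-\lambda\varepsilon\ge\sigma$, which proves (7). ∎

We come to the main result. By a *half-space* we mean a closed half-space or $R^n$ itself.

**THEOREM 1.** Assume (H). Let $q=|Q|$, let $c$ be the codimension of $A_Q$, and put

$$N=\binom qs,\qquad s=\min\{\lfloor q/2\rfloor,\ c-1\}\tag{8}$$

with $N=1$ if $q=0$. There are sets $K_1,\dots,K_r\subset Q$ and vectors $\lambda^1,\dots,\lambda^r\ge0$, with $1\le r\le N$, such that:

(a) For every $j$,

$$\mu=\inf\{p(x)+\lambda^jg(x):x\in\Omega\cap A_{K_j}\}\tag{9}$$

A point $x^*\in F$ is optimal if and only if it attains this infimum and $\lambda^jg(x^*)=0$. These statements remain true when $A_{K_j}$ is enlarged to a suitable half-space.

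(b) A perturbation $\varepsilon\in D$ is stable if and only if $F[\varepsilon]\subset A_{K_j}$ for some $j$. In particular, the family $(A_{K_j},\lambda^j)$ is complete.

**PROOF.** The perturbation $0$ is stable and $K(0)=Q$. Hence $\Lambda(A_Q)\ne\emptyset$ by Lemma 3. Among the sets $A_K$ with $\Lambda(A_K)\ne\emptyset$, list the distinct ones that are maximal under inclusion. Write them as $A_{K_1},\dots,A_{K_r}$, with each $K_j$ of least possible cardinality, and choose $\lambda^j\in\Lambda(A_{K_j})$.

(a): For $x\in F$ we have

$$\mu\le p(x)+\lambda^jg(x)\le p(x)$$

This gives (9) and the characterization of optimality. Now regard (9) as a program on $\Omega$ whose constraints are affine inequalities describing $A_{K_j}$. The polyhedral form of Lemma 1 gives an affine function $\ell$ with $\ell\le0$ on $A_{K_j}$ and $p+\lambda^jg+\ell\ge\mu$ on $\Omega$. The set $\{x:\ell(x)\le0\}$ is the required half-space.

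(b): If $\varepsilon$ is stable, then Lemma 3 gives $F[\varepsilon]\subset A_{K(\varepsilon)}$ and $\Lambda(A_{K(\varepsilon)})\ne\emptyset$. Therefore $A_{K(\varepsilon)}$ lies in some $A_{K_j}$. The converse is (6).

It remains to bound $r$. We may assume that $r\ge2$. Since $A_Q$ is contained in every $A_K$, none of the maximal sets equals $A_Q$. Each therefore has codimension at most $c-1$. Intersect the sets $A_k$, $k\in K_j$, one at a time. Every step lowers the dimension, for otherwise an index could be removed from $K_j$. Hence $|K_j|\le c-1$, and so $\binom q{|K_j|}\le N$.

No $K_j$ contains another, since $K_i\subset K_j$ implies $A_{K_j}\subset A_{K_i}$. For such a family of subsets of a $q$-element set, Lubell's form of Sperner's theorem [5] states that

$$\sum_{j=1}^r\binom q{|K_j|}^{-1}\le1$$

Thus $r\le N$. ∎

**REMARK 1.** On the intersection of $\Omega$ with each of the six sets of [10], the implicit equalities are affine. These intersections therefore lie in $A_Q$, and hence in every $A_{K_j}$. So Theorem 1 contains [10, Theorem 2], and any one of the $\lambda^j$ serves for all six sets. The candidates $A_K$ do not depend on $p$, although the selection among them does. The bound $N$ does not grow with the number of affine constraints, the number of constraints outside $P^=$, or the number of facets of $\Omega$.

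Let $\varepsilon^+$ denote the componentwise positive part of $\varepsilon$.

**COROLLARY 1.** If (P) has a finite complete family, and in particular if (H) holds, then there is a constant $L\ge0$ such that

$$\mu(\varepsilon)\ge\mu-L\|\varepsilon^+\|_\infty\qquad\text{for every stable }\varepsilon\tag{10}$$

**PROOF.** Apply (5), with $L=\max_j\|\lambda^j\|_1$. ∎

We now remove (H), by applying the idea of facial reduction [1] to $D$. For $\varepsilon\in D$, let $\Phi$ be the smallest face of $D$ containing $\varepsilon/2$. It contains $[0,\varepsilon]$ and has $\varepsilon/2$ in its relative interior. Define the convex set

$$G[\varepsilon]=\bigcup_{\eta\in\Phi}F_\eta\supset F[\varepsilon]$$

**THEOREM 2.** For an arbitrary program (P) with $\mu$ finite, the following hold.

(a) A perturbation $\varepsilon\in D$ is stable if and only if $\Lambda(G[\varepsilon])\ne\emptyset$. In that case (7) holds with $G[\varepsilon]$ in place of $A_K$. Thus the sets $G[\varepsilon]$, for $\varepsilon$ stable, yield a complete family.

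(b) For $\varepsilon\in D$, a vector $\lambda\ge0$ belongs to $\Lambda(G[\varepsilon])$ if and only if $\mu(\eta)+\lambda\eta\ge\mu$ for all $\eta\in E(G[\varepsilon])$.

(c) Choose $\hat x\in F$ with $g^k(\hat x)<0$ for $k\notin P^=$. Suppose that only finitely many faces of $\Omega$ contain $\hat x$ and that, for each $k\in P^=$, only finitely many faces of the epigraph of $g^k$ contain $(\hat x,0)$. Then (P) has a finite complete family.

**PROOF.** We first note that

$$g(x)\in\Phi\qquad\text{for all }x\in G[\varepsilon]\tag{11}$$

Indeed, if $x\in F_\eta$ and $\eta\in\Phi$, then $\eta$ is the midpoint of $g(x)$ and $2\eta-g(x)$, both of which lie in $D$.

(a): In view of (6), it suffices to assume that $\sigma=\nabla\mu(0;\varepsilon)$ is finite and to find $\lambda\in\Lambda(G[\varepsilon])$ with $-\lambda\varepsilon\ge\sigma$. The convex function $\mu(\cdot)$ is finite at the relative interior point $\varepsilon/2$ of $\Phi$, and hence on all of $\Phi$. Apply Lemma 1 to the minimization of $\mu(\eta)-\sigma t$ over $\Phi\times[0,1]$, subject to $\eta=t\varepsilon$. The value is $\mu$, and $(\varepsilon/2,1/2)$ is a feasible relative interior point. We obtain $\nu\in R^m$ with

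$$\mu(\eta)-\sigma t+\nu(\eta-t\varepsilon)\ge\mu\qquad(\eta\in\Phi,\ 0\le t\le1)$$

Taking $t=0$, and then $(\eta,t)=(0,1)$, gives

$$\mu(\eta)+\nu\eta\ge\mu\quad(\eta\in\Phi),\qquad-\nu\varepsilon\ge\sigma\tag{12}$$

Let $W$ be the span of $\Phi$. Since $\Phi$ is a face containing $0$, we have $\Phi=D\cap W$. If $w\in W\cap R^m_+$, then $w\in\Phi$ and $\mu(w)\le\mu$, so $\nu w\ge0$ by (12). By Farkas' lemma, some $\lambda\ge0$ agrees with $\nu$ on $W$. For $x\in G[\varepsilon]$, (11) and (12) give

$$p(x)+\lambda g(x)\ge\mu(g(x))+\nu g(x)\ge\mu$$

Also $-\lambda\varepsilon=-\nu\varepsilon\ge\sigma$, as required.

(b): Necessity is (5). For sufficiency, observe that $\Phi\subset E(G[\varepsilon])$. By (11), each $x\in G[\varepsilon]$ then satisfies $p(x)+\lambda g(x)\ge\mu(g(x))+\lambda g(x)\ge\mu$.

(c): Let $C_0=\Omega\times R^m$ and $C_k=\{(x,\eta)\in U\times R^m:g^k(x)\le\eta_k\}$, and put $C=\bigcap_{k=0}^mC_k$. Then $\Phi$ is the projection of the face $\Psi=\{(x,\eta)\in C:\eta\in\Phi\}$ of $C$, and $(\hat x,0)\in\Psi$.

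Take $z$ in the relative interior of $\Psi$. The smallest face of a convex set containing $z$ consists of those points $y$ of the set for which $z+\delta(z-y)$ is in the set for some $\delta>0$. Hence $\Psi$ is the intersection of the smallest faces of $C_0,\dots,C_m$ containing $z$. Each of these faces contains $(\hat x,0)$. For $k\in P\setminus P^=$ that point is interior to $C_k$, so there is just one such face. For the remaining indices there are finitely many, by hypothesis. Thus only finitely many faces $\Phi$, and sets $G[\varepsilon]$, occur. ∎

**REMARK 2.** Condition (c) is weaker than (H). For a faithfully convex implicit equality, Lemma 2 shows that the only faces in question are the epigraph and the graph over $A\cap U$. Condition (c) also allows $\Omega$ to be a Euclidean ball, and $g^k$ to be a finite maximum of faithfully convex functions or any convex function of one linear form.

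## IV. PROGRAMS WITH ATTAINED INFIMUM

Suppose now that $x^*\in F$ is optimal, and that $p$ and the constraints binding at $x^*$ are differentiable there. Let

$$B=\{k:g^k(x^*)=0,\ \nabla g^k(x^*)\ne0\},\qquad b=|B|$$

For $L\ge0$, define the half-spaces

$$H_0=\{x:\nabla p(x^*)(x-x^*)\ge0\}$$

$$H_k=\{x:(\nabla p(x^*)+L\nabla g^k(x^*))(x-x^*)\ge0\}\qquad(k\in B)$$

Let $e_k$ be the $k$th unit vector. The gradient inequality shows that $0\in\Lambda(H_0)$ and $Le_k\in\Lambda(H_k)$.

**THEOREM 3.** In this setting, with $\Omega$ any convex set, the $b+1$ pairs $(H_0,0)$ and $(H_k,Le_k)$, $k\in B$, form a complete family if and only if (10) holds with the constant $L$. Consequently, if (P) has any finite complete family, and in particular under (H), these pairs form a complete family for all sufficiently large $L$.

**PROOF.** Completeness implies (10), by (5). Conversely, assume (10). Let $\varepsilon$ be stable and $x\in F_\varepsilon$, and put $d=x-x^*$ and $x_t=x^*+td$ for $0<t\le1$. The perturbation $g(x_t)$ lies in $D$ and satisfies $g(x_t)\le t\varepsilon$, so it is stable. Therefore

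$$p(x_t)\ge\mu(g(x_t))\ge p(x^*)-L\|g(x_t)^+\|_\infty$$

Subtracting $p(x^*)$, dividing by $t$, and letting $t\downarrow0$ gives

$$\nabla p(x^*)d+L\max\big(\{0\}\cup\{\nabla g^k(x^*)d:k\in B\}\big)\ge0$$

Thus $x$ lies in one of the half-spaces. Since these finitely many sets cover $F_\varepsilon$, the infimum of $p$ on $F_\varepsilon$ equals its infimum on some $F_\varepsilon\cap H_k$, $k\in B\cup\{0\}$. ∎

The following lemma supplies our lower bounds. In it, and in Examples 1–3, $\Omega=U$ is the whole space, $F=\{0\}$, $p(0)=0$, and $g(0)=0$. Call a vector $d$ *forced* if, for each $0<t\le1$, the set $F_{tg(d)}$ is compact and $td$ is the unique minimizer of $p$ on it. Call $z$ *excluded* if the directional derivatives satisfy $\nabla p(0;z)<0$ and $\nabla g^k(0;z)\le0$ for all $k$.

**LEMMA 4.** Let $d_1,\dots,d_M$ be forced.

(a) If $d_i+d_l$ is excluded whenever $i\ne l$, then every complete family has at least $M$ members.

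(b) If the span of $d_i$ and $d_l$ contains an excluded vector whenever $i\ne l$, then every complete family of affine sets has at least $M$ members.

**PROOF.** Consider a finite complete family and a forced vector $d$. Since $\mu(tg(d))=p(td)\ge t\nabla p(0;d)$, the perturbations $tg(d)$, $0<t\le1$, are stable. Hence some member $(G,\lambda)$ satisfies $tg(d)\in E(G)$ along a sequence $t\downarrow0$. For these $t$, compactness and uniqueness give $td\in\overline G$. Thus $\overline G$ contains a segment $[0,\delta d]$ with $\delta>0$. Assign this member to $d$.

By continuity, $p+\lambda g\ge0$ on $\overline G$. This function vanishes at $0$ and has a negative derivative in every excluded direction. So $\overline G$ contains no segment $[0,\delta z]$ with $z$ excluded and $\delta>0$.

If $d_i$ and $d_l$ were assigned the same member, then $\overline G$ would contain a segment $[0,\delta(d_i+d_l)]$. If $G$ were affine, it would contain their whole span. Under the respective hypotheses, the assigned members are therefore distinct. ∎

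**EXAMPLE 1.** *The number $\binom q{\lfloor q/2\rfloor}$ cannot be lowered by using arbitrary convex sets.* Let $q\ge2$ and $s=\lfloor q/2\rfloor$. On $R^q$, with the Euclidean norm, take

$$p(x)=\sqrt{s+\tfrac12}\,\|x\|-\sum_ix_i,\qquad g^k(x)=x_k^2\quad(1\le k\le q),\qquad g^{q+1}(x)=-\sum_ix_i$$

Then (H) holds, $c=q$, and $N=\binom qs$. Let $d_I$ be the indicator vector of an $s$-element set $I$. The compact set $F_{tg(d_I)}$ contains $td_I$, and its points are supported in $I$ and satisfy $\sum x_i\ge ts$. On this set, the Cauchy-Schwarz inequality gives

$$p(x)\ge\Big(\sqrt{1+\tfrac1{2s}}-1\Big)\sum_ix_i$$

with equality only for multiples of $d_I$. Hence $d_I$ is forced. For $I\ne J$ we have $\|d_I+d_J\|^2\le4s-2$, so

$$\nabla p(0;d_I+d_J)=p(d_I+d_J)\le\sqrt{4s^2-1}-2s<0$$

The constraints have nonpositive derivatives in this direction, so $d_I+d_J$ is excluded. By Lemma 4(a), every complete family has at least $N$ members.

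Here all six sets of [10] equal $\{0\}$, and $E(\{0\})$ contains none of the stable perturbations $g(d_I)$. For large $q$, the example also shows that the bound $b+1$ fails without differentiability of $p$.

**EXAMPLE 2.** *For affine sets, (8) is exact for all $q,c\ge1$.* If $s=0$ there is nothing to prove, so let $s\ge1$. The variables are a vector $w\in R^{c-s-1}$ and the coefficients of a polynomial $x(\zeta)=\sum_{i=0}^sx_i\zeta^i$. Take

$$p=x_{s-1},\qquad g^k=x(2^k)^2+\|w\|^2\quad(1\le k\le q),\qquad g^{q+1}=x_s,\qquad g^{q+2}=-x_s$$

Since $q\ge s+1$, we have $F=A_Q=\{0\}$, which has codimension $c$. For $K\subset Q$ with $|K|=s$, let $d_K$ be the point with $w=0$ and

$$x(\zeta)=\prod_{k\in K}(\zeta-2^k)$$

Then $F_{tg(d_K)}=\{td_K\}$ for $0<t\le1$, so $d_K$ is forced. The numbers $p(d_K)=-\sum_{k\in K}2^k$ are distinct, while every constraint has derivative zero at $0$ in the directions $\pm(d_K-d_{K'})$. For $K\ne K'$, one of these two directions is therefore excluded. Lemma 4(b) shows that $\binom qs$ affine sets are needed.

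**EXAMPLE 3.** *The number $b+1$ in Theorem 3 is exact.* Let $b\ge1$. For $x=(x_0,\dots,x_b)$, put $f_i(x)=3x_i-2\sum_lx_l$. Minimize $p=f_0$ subject to

$$x_i^2\le0\quad(0\le i\le b),\qquad f_k(x)\le0\quad(1\le k\le b)$$

Then (H) holds, and exactly $b$ constraints have a nonzero gradient at $x^*=0$. Let $d_0,\dots,d_b$ be the unit vectors. The set $F_{tg(d_i)}$ contains $td_i$, and its points have the form $\alpha d_i$ with $\alpha^2\le t$. If $i\ge1$, then $\alpha\le t$ and $p=-2\alpha$. If $i=0$, then $\alpha\ge t$ and $p=\alpha$. So every $d_i$ is forced. All of $f_0,\dots,f_b$ are negative at $d_i+d_l$ when $i\ne l$. By Lemma 4(a), $b+1$ convex sets are needed.

**EXAMPLE 4.** *Neither part of (H) can simply be omitted.* Let $\Omega$ be the closed convex set of pairs $(x,Y)$, with $x\in R^2$ and $Y$ a symmetric $2\times2$ matrix, for which $Y-xx^T$ is positive semidefinite. Minimize $x_2$ over $\Omega$ subject to $x_1=0$ and $Y=0$, writing each scalar equation as two affine inequalities. Then $\mu=0$.

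For $v\in R^2$ with $v_1\ne0$, let $\varepsilon$ be the perturbation that changes these equations to $x_1=v_1$ and $Y=vv^T$. For $0<t\le1$, semidefiniteness of $tvv^T-xx^T$ makes $x$ a multiple of $v$. Hence $F_{t\varepsilon}=\{(tv,tvv^T)\}$ and $\mu(t\varepsilon)=tv_2$, so $\varepsilon$ is stable. Taking $v=(\delta^2,-\delta)$ with $0<\delta\le1$ gives

$$\mu(\varepsilon)=-\delta,\qquad\|\varepsilon^+\|_\infty=\delta^2$$

Thus (10) fails for every $L$, and no finite complete family exists. The same argument applies if we replace $\Omega$ by the whole space and add the constraint $\operatorname{dist}((x,Y),\Omega)\le0$, which we leave unperturbed. In that form, only faithful convexity fails.

**EXAMPLE 5.** It was conjectured in [10] that a vector $\lambda\ge0$ satisfying (3) on $E(G)$ must belong to $\Lambda(G)$. Theorem 2(b) proves this for the sets $G[\varepsilon]$. It is false in general, even under (H) with $G=A_Q$. Take

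$$p(x)=x_1-x_2,\qquad g^1(x)=x_1^2+x_2,\qquad\Omega=\{x\in R^2:x_2\ge0\}$$

Then $\mu=0$, $A_Q=\{x:x_1=0\}$, and $\Lambda(A_Q)=[1,\infty)$. For $\varepsilon>0$, the infimum of $p$ on $F_\varepsilon\cap A_Q$ is $-\varepsilon$. For small $\alpha>0$, the point $(-\alpha,\varepsilon-\alpha^2)$ lies in $F_\varepsilon$ and has a smaller objective value. Hence $E(A_Q)=(-\infty,0]$. The price $\lambda=0$ satisfies (3) on this set, but it is not a restricted Kuhn-Tucker vector.

## REFERENCES

1. J. M. Borwein and H. Wolkowicz. Regularizing the abstract convex program, *Journal of Mathematical Analysis and Applications*, Vol. 83, pp. 495-530 (1981).

2. H. Im and H. Wolkowicz. On shadow prices and regularity in linear programming, arXiv:2612.12349 (2026).

3. Y. Lin, T. Liu, and B. F. Lourenço. Facial reduction for nice (and non-nice) convex programs, preprint (2025).

4. B. F. Lourenço, M. Muramatsu, and T. Tsuchiya. Facial reduction and partial polyhedrality, *SIAM Journal on Optimization*, Vol. 28, pp. 2304-2326 (2018).

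5. D. Lubell. A short proof of Sperner's lemma, *Journal of Combinatorial Theory*, Vol. 1, p. 299 (1966).

6. R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

7. M. S. Scott. Bilateral facial reduction: qualification-free subdifferential calculus and exact duality, arXiv:2510.12244 (2025, revised 2026).

8. Y. Sekiguchi and H. Waki. Perturbation analysis of singular semidefinite programs and its applications to control problems, arXiv:1607.05568 (2016).

9. H. Wolkowicz. Shadow prices for an unstable convex program, *Utilitas Mathematica*, Vol. 18, pp. 119-139 (1980).

10. H. Wolkowicz. Optimality conditions and shadow prices, in *Mathematical Programming with Data Perturbations II* (A. V. Fiacco, ed.), Chapter 4, Marcel Dekker, New York, 1983.

11. S. Zlobec. Regions of stability for ill-posed convex programs, *Aplikace Matematiky*, Vol. 27, pp. 176-191 (1982); addendum, Vol. 31, pp. 109-117 (1986).
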